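# Few Quadrics Are Necessary and Sufficient: Classifying Bilinear Maximization on Smooth Algebraic Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** At every round, an optimistic algorithm for linear bandits maximizes $x^\top\theta$ over an action set $\mathcal X\subset\mathbb R^d$ and a confidence ellipsoid. We classify the complexity of this step over all convex bodies with a smooth algebraic boundary of bounded degree. Let $k$ be the least number of quadratic equations that describe $\mathcal X$ to accuracy $\epsilon$, with auxiliary variables allowed. Known methods then solve the problem in time $d^{O(k)}$. We prove a converse for each individual set: solving the problem on $\mathcal X$ to accuracy $\epsilon^{O(1)}$ computes, through a non-uniform reduction, the clique number of any graph on $k^{\Omega(1)}$ vertices. Hence, under a subexponential hardness assumption, a well-conditioned family of such sets admits quasi-polynomial algorithms if and only if $k$ is polylogarithmic in $d$.

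## 1 Introduction

### 1.1 The Optimistic Step in Linear Bandits

A learner in a linear bandit repeatedly picks an action $x_t$ from a set $\mathcal X\subset\mathbb R^d$ and receives a noisy reward with mean $x_t^\top\zeta$, where $\zeta$ is unknown. LinUCB and its variants [1, 12] maintain an ellipsoid
$$\Theta=\{\theta:(\theta-c)^\top W(\theta-c)\le1\}$$
that is likely to contain $\zeta$. They choose their action by solving
$$\operatorname{val}(\Theta)=\max\{x^\top\theta:\ x\in\mathcal X,\ \theta\in\Theta\}.\tag{$P_B$}$$
An additive error $\epsilon$ in this step adds $\epsilon$ per round to the usual regret bound. For horizons polynomial in $d$, the accuracy of interest is therefore inverse polynomial in $d$.

### 1.2 Bilinear Maximization on a Fixed Action Set

Zhang, Hadiji and Combes [20] solve $P_B$ efficiently on centered ellipsoids and on polytopes with few vertices. They show that it is NP-hard on $\ell_p$ balls with $p>2$, and they ask for a systematic method covering further families of sets.

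One such method exists. If $\mathcal X$ is described by a few quadratic equations, then so is $P_B$, and the algorithms of Barvinok [3] and of Grigoriev and Pasechnik [15] apply. The question we address is whether any other kind of set is tractable.

The usual hardness proofs do not answer this, because they design the feasible set to suit the reduction. Here $\mathcal X$ is given and the reduction may only choose an ellipsoid. All we know about $\mathcal X$ is that few quadratic equations fail to describe it.

### 1.3 Our Contributions

We prove three results.

1. **A classification.** Among convex bodies with a smooth algebraic boundary of bounded degree, a description by few quadratic equations is the only source of tractability (Theorem 1 and Corollary 1). No symmetry, separability or lower bound on curvature is assumed.
2. **A local criterion.** Up to polynomial losses and a factor $\log d$, the number of equations needed equals the approximate slice rank of the third derivative of the squared gauge of $\mathcal X$ (Theorem 2). This statement is unconditional.
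3. **Two stable structure theorems for real tensors.** A form whose cubic derivatives have small approximate slice rank is close to a polynomial in few quadratics (Proposition 1). A cubic of large approximate slice rank restricts to a large diagonal cubic (Proposition 3). In both results, the losses in rank and in accuracy are polynomial.

### 1.4 Related Work

**Hard and easy action sets.** The hardness of the optimistic step on polytopes was noted in [12]. The result of [20] for $\ell_p$ balls rests on the inapproximability of matrix norms [5]. The closest general theory is that of Bhattiprolu, Lee and Naor [6], discussed further in [4]. It relates constant-factor approximation of quadratic forms over a convex body to its type-2 constant. That invariant does not govern the high-accuracy regime studied here, as the examples in Section 2.4 show.

**Few quadratic constraints.** Systems with a fixed number of quadratic constraints are solvable in polynomial time [3, 7, 15]. Our upper bound is a direct application of [15]. Our contribution is the converse, for which we know of no precedent. The source of hardness is Nesterov's cubic version [18] of the Motzkin–Straus theorem [17].

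**Structure of polynomials.** Bik, Draisma, Lampert and Ziegler [9, Theorem 1.7], building on [8], show that a form of small border strength is a polynomial in few of its derivatives. Proposition 1 uses their idea of expanding an equation around a point where one of its derivatives is nonzero. We make the idea numerically stable with the maximal-volume principle [14].

Forms of high rank are universal over algebraically closed fields [16], and diagonalization by successive orthogonal choices is classical [10]. Proposition 3 is a real version for cubics with polynomial conditioning. Its scaling step is inspired by Derksen's $G$-stable rank [13]. Theorem 2 can be read as a quantitative, higher-rank analogue of the Maschke–Pick–Berwald theorem, which says that a hypersurface with vanishing cubic form is a quadric [19].

Section 2 states the results and Section 3 gives the algorithm. Sections 4 and 5 treat small and large cubic rank, and Section 6 assembles the proofs. Section 7 lists open problems. Two lemmas on gauges are proved in the appendix.

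**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. For a symmetric multilinear form $T$, we set $T[x]=T(x,\dots,x)$, and $\|T\|$ is the maximum of $|T|$ over arguments in $\mathbb B$. By Banach's theorem [2], $\|T\|=\max_{x\in\mathbb B}|T[x]|$. The letter $C$ denotes a positive integer that depends only on the degree $D$ below and may change from line to line.

## 2 Model and Complexity

Since $P_B$ is homogeneous in $\Theta$, we take instances to be rational pairs $(c,W)$ with $W\succ0$ and $\Theta\subset\mathbb B$. An *$\epsilon$-solution* is an action $x\in\mathcal X$ whose index
$$\max_{\theta\in\Theta}x^\top\theta=x^\top c+(x^\top W^{-1}x)^{1/2}$$
is at least $\operatorname{val}(\Theta)-\epsilon$.

### 2.1 Regular Action Sets

**Definition 1.** Let $d,D,R\ge2$. A convex body $\mathcal X\subset\mathbb R^d$ is *$(D,R)$-regular* if $R^{-1}\mathbb B\subset\mathcal X\subset\mathbb B$ and some real polynomial $f$ of degree at most $D$ satisfies:

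- $|f|\le1$ on $\mathbb B$, and $f<0$ in the interior of $\mathcal X$;
- $f(x)=0$ and $x^\top\nabla f(x)\ge1/R$ for all $x\in\partial\mathcal X$.

The number $R$ measures conditioning. A $(D,R)$-regular body stays regular when $R$ increases, so we take $R$ to be an integer in the theorems. Every convex body that is a sublevel set of a convex polynomial is regular after a translation and a scaling. For even $p$, the $\ell_p$ ball scaled by $d^{-1/2}$ is $(p,d^{p/2})$-regular.

We call $\epsilon$ *admissible* if $1/\epsilon$ is an integer and $1/\epsilon\ge dR$. Any polynomial in $d$, $R$ and $1/\epsilon$ is then bounded by a power of $1/\epsilon$.

Define the gauge, its half square and the support function by
$$\varphi(x)=\min\{r\ge0:x\in r\mathcal X\},\qquad\Phi=\varphi^2/2,\qquad h(\theta)=\max_{x\in\mathcal X}x^\top\theta .$$
Then $\operatorname{val}(\Theta)=\max_\Theta h$, and the convex conjugate of $\Phi$ is $h^2/2$. Throughout, $J=D^2$.

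**Lemma 1.** *If $\mathcal X$ is $(D,R)$-regular, then $\Phi$ is analytic on $\mathbb R^d\setminus\{0\}$. Moreover $\|\nabla^j\Phi(x)\|\le R^C$ for $1/2\le|x|\le2$ and $0\le j\le J+1$.*

The proof is in Appendix A.

### 2.2 Quadratic Lifts

**Definition 2.** An *$\epsilon$-lift of size $k$* of $\mathcal X$ is a system of $k$ polynomial equations of degree at most two in $(x,y)\in\mathbb R^d\times\mathbb R^k$ with two properties:

- its coefficients are integers bounded in absolute value by $\epsilon^{-k}$;
- the projection $\tilde{\mathcal X}$ of its solution set onto $x$ is within Hausdorff distance $\epsilon$ of $\mathcal X$.

The *quadratic complexity* $\operatorname{qc}_\epsilon(\mathcal X)$ is the least such $k$.

For instance, $|x|^2+y^2=1$ is a lift of size one of the unit ball.

**Theorem 1 (Classification).** *For every $D$ there is a constant $C$ with the following property. Let $\mathcal X\subset\mathbb R^d$ be $(D,R)$-regular, let $\epsilon$ be admissible, and let $k=\operatorname{qc}_\epsilon(\mathcal X)$. Then $k\le d^C$, and:*

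**(a)** *Given an $\epsilon$-lift of size $k$, one can compute a $4R\epsilon$-solution of any instance of bit size $\ell$ in time $d^{Ck}(\ell+\log(1/\epsilon))^C$.*

**(b)** *For every integer $m$ with $2\le m\le k^{1/C}$, there is an advice string of length at most $(d\log(1/\epsilon))^C$, depending only on $\mathcal X$, $\epsilon$ and $m$. Given this string, a polynomial-time algorithm maps any graph on $m$ vertices to an instance of $P_B$ on $\mathcal X$, and recovers the clique number from any $\epsilon^C$-solution.*

Advice models preprocessing of the action set, which is fixed before learning starts.

To state the consequences, let $\mathcal X_d\subset\mathbb R^d$ be any sequence of $(D,d^{a_0})$-regular bodies, with $a_0$ a positive integer. For integers $a>a_0$, put $k_a(d)=\operatorname{qc}_{d^{-a}}(\mathcal X_d)$. We say that $P_B$ *has circuits* of a given size if, for every $a$, Boolean circuits of that size compute $d^{-a}$-solutions of all instances of bit size at most $d^a$. Implied constants may depend on $a$.

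We use the following weak form of the non-uniform exponential time hypothesis.

**(H)** There is $\gamma>0$ such that, for all large $m$, computing the clique number of graphs on $m$ vertices requires circuits of size $2^{m^\gamma}$.

**Corollary 1.** *For every such sequence of action sets:*

1. *If every $k_a$ is bounded, then $P_B$ has circuits of polynomial size.*
2. *If $k_a(d)\ge d^{\Omega(1)}$ for some $a$, then solving $P_B$ to inverse polynomial accuracy is NP-hard under non-uniform polynomial-time reductions.*
3. *Under (H), $P_B$ has circuits of size $2^{(\log d)^{O(1)}}$ if and only if $k_a(d)\le(\log d)^{O(1)}$ for every $a$. It has circuits of size $2^{d^{o(1)}}$ if and only if $k_a(d)\le d^{o(1)}$ for every $a$.*

### 2.3 A Local Criterion

For a symmetric trilinear form $T$ and $\eta>0$, define the *approximate slice rank*
$$\operatorname{sr}_\eta(T)=\min\{\operatorname{codim}V:\ V\text{ a linear subspace with }\|T|_V\|\le\eta\}.$$
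Intersecting subspaces shows that $\operatorname{sr}_{\eta+\eta'}(T+T')\le\operatorname{sr}_\eta(T)+\operatorname{sr}_{\eta'}(T')$. Restricting $T$ to a subspace of codimension $r$ lowers $\operatorname{sr}_\eta$ by at most $r$.

The *cubic rank* of $\mathcal X$ is
$$\kappa_\eta(\mathcal X)=\max\{\operatorname{sr}_\eta(\nabla^3\Phi(x)):\ |x|=1,\ \nabla^2\Phi(x)\succeq I/2\}.$$
The maximum is over a nonempty set. Indeed, let $x_0$ be a point of $\mathcal X$ farthest from the origin, and put $e=x_0/|x_0|$. Then $\Phi(x)\ge|x|^2/(2|x_0|^2)$ for all $x$, with equality at $e$. Hence
$$\nabla^2\Phi(e)\succeq I.\tag{1}$$

**Theorem 2 (Local criterion).** *If $\mathcal X$ is $(D,R)$-regular and $\epsilon$ is admissible, then*
$$\operatorname{qc}_\epsilon(\mathcal X)\le\big(2+\kappa_{\epsilon^C}(\mathcal X)\big)^C\qquad\text{and}\qquad\kappa_\epsilon(\mathcal X)\le C\big(\operatorname{qc}_{\epsilon^C}(\mathcal X)\log d\big)^{12}.$$

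The criterion can be read from $f$. Let $x\in\partial\mathcal X$, and let $v$ satisfy the two linear conditions $\nabla f(x)^\top v=0$ and $x^\top\nabla^2f(x)v=0$. Expanding $f\big((x+sv)/\varphi(x+sv)\big)=0$ to third order in $s$ gives
$$\nabla^3\Phi(x)[v]=\frac{\nabla^3f(x)[v]}{x^\top\nabla f(x)}.\tag{2}$$

### 2.4 Two Examples

Let $\tau=d^{-a}$, and let $0\preceq A\preceq I$ have rational entries of $O(\log d)$ bits with a common denominator. Consider the $(4,2)$-regular bodies
$$\mathcal X'=\{|x|^2+\tau(x^\top Ax)^2\le1\},\qquad\mathcal X''=\Big\{|x|^2+\tau\sum_ix_i^4\le1\Big\}.$$
Both are smooth, strongly convex and within distance $\tau$ of the ball. The first has a lift of bounded size, so it is tractable.

The second has a farthest point proportional to $(1,\dots,1)$. By (2), on a subspace of codimension at most two, $\nabla^3\Phi(e)[v]=\lambda\sum_iv_i^3$ with $\lambda\ge3\tau/(2\sqrt d)$. Any subspace of codimension at most $d/100$ contains a vector of $\mathbb B$ within $1/10$ of a coordinate vector, and there $\sum_iv_i^3\ge7/10$. Thus $\kappa_\eta(\mathcal X'')\ge d/100-2$ for $\eta\le\tau/\sqrt d$. By Theorem 2 and Corollary 1, $P_B$ is NP-hard on $\mathcal X''$.

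## 3 The Algorithm for Sets with a Small Lift

We use the following result.

**Theorem 3** (Grigoriev and Pasechnik [15, Theorem 1.2, Remark 1.3, Corollary 1.4]). *Consider $s$ polynomials of degree at most two in $n\ge2$ variables, with $\ell$-bit integer coefficients. Their common real zero set has at most $n^{O(s)}$ connected components. In time $n^{O(s)}\operatorname{poly}(\ell,\log(1/\epsilon))$ one can decide whether it is empty and, if it is not, compute a rational point within distance $\epsilon$ of it.*

*Proof of Theorem 1(a).* For a rational number $v$, append to the lift the two equations
$$(\theta-c)^\top W(\theta-c)+y'^2=1,\qquad x^\top\theta-y''^2=v.$$
The resulting system is feasible exactly when $x^\top\theta\ge v$ for some pair in $\tilde{\mathcal X}\times\Theta$.

The index is 1-Lipschitz in $x$ because $\Theta\subset\mathbb B$. Bisection on $v\in[-2,2]$ therefore finds a feasible $v\ge\operatorname{val}(\Theta)-2\epsilon$. Theorem 3 then gives a rational $x'$ with index at least $\operatorname{val}(\Theta)-3\epsilon$ and
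$$x'\in\mathcal X+2\epsilon\mathbb B\subset(1+2R\epsilon)\mathcal X .$$
Output $x'/(1+2R\epsilon)\in\mathcal X$. The total error is at most $3\epsilon+2R\epsilon\le4R\epsilon$. The running time follows from Theorem 3 and the bound $k\le d^C$, which is proved in Section 6. ∎

## 4 Small Cubic Rank Gives a Small Lift

We first show that the Taylor coefficients of $\Phi$ at the single point $e$ are close to polynomials in few quadratics. We then show that a bounded number of these coefficients determines the whole body.

### 4.1 Thin Forms

Call a symmetric $j$-linear form $T$ *$(k,\eta)$-thin* if $j\le2$, or if
$$\operatorname{sr}_\eta\big(T(w_1,\dots,w_{j-3},\cdot,\cdot,\cdot)\big)\le k\qquad\text{for all }w_1,\dots,w_{j-3}\in\mathbb B.$$
Fixing some arguments of a thin form at vectors of $\mathbb B$ leaves it thin.

**Proposition 1.** *For every $j$ there is $C_j$ such that the following holds for all integers $k\ge2$ and all $0<\sigma\le1/2$. Let $T$ be a $(k,\eta)$-thin symmetric $j$-linear form with $\|T\|\le1$ and $\eta\le(\sigma/k)^{C_j}$. Then*
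$$\Big|T[x]-\sum_\nu\lambda_\nu\pi_\nu(x)\Big|\le\sigma\qquad\text{for all }x\in\mathbb B,$$
*where the sum has at most $k^{C_j}$ terms, $|\lambda_\nu|\le(k/\sigma)^{C_j}$, and each $\pi_\nu$ is a product of at most $j$ polynomials of degree at most two, each bounded by 1 on $\mathbb B$.*

*Proof.* We use induction on $j$. The cases $j\le2$ are trivial, so let $j\ge3$.

*Step 1: A nearly singular matrix.* Put $n=6k$. For a tuple
$$\xi=(w_1,\dots,w_{j-3},\ a_1,\dots,a_n,\ b_1,\dots,b_n,\ u_1,\dots,u_{n^2})$$
of vectors in $\mathbb B$, write $T_w=T(w_1,\dots,w_{j-3},\cdot,\cdot,\cdot)$. Let $M(\xi)$ be the $n^2\times n^2$ matrix with entry $T_w(a_i,b_{i'},u_l)$ in row $(i,i')$ and column $l$.

Let $\Pi$ be the orthogonal projection onto a subspace of codimension at most $k$ on which $T_w$ has norm at most $\eta$, and let $\Pi'=I-\Pi$. Then
$$T_w(a,b,u)=T_w(\Pi a,\Pi b,\Pi u)+T_w(\Pi'a,b,u)+T_w(\Pi a,\Pi'b,u)+T_w(\Pi a,\Pi b,\Pi'u).$$
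The first term gives a matrix of operator norm at most $n^2\eta$. The other three give matrices of ranks at most $kn$, $kn$ and $k$, for a total of at most $n^2/2$. So at least half of the singular values of $M(\xi)$ are at most $n^2\eta$. All of them are at most $n^2$. Therefore
$$|\det M(\xi)|\le(n^2\sqrt\eta)^{n^2}.$$

*Step 2: A minor of maximal volume.* Put $B=(jn^4)^j$ and $\tau=\sigma/(6B)$. For $C_j$ large we have $n^2\sqrt\eta\le\tau$.

Let $V_r$ be the largest absolute value of an $r\times r$ minor of $M(\xi)$ over all $\xi$, with $V_0=1$. Since $V_{n^2}\le\tau^{n^2}$, there is a least $r<n^2$ with $V_{r+1}\le\tau V_r$. By minimality,
$$V_r>0,\qquad V_{r-i}\le\tau^{-i}V_r\quad(0\le i\le r).\tag{3}$$
Fix a tuple $\xi$ and an $r\times r$ submatrix attaining $V_r$. Border this submatrix with one more row $(i,i')$ and one more column $l$. Call their common entry the corner.

*Step 3: Perturbation.* Fix $x\in\mathbb B$. Add $t_1x,\dots,t_jx$ to the $j$ vectors $w_1,\dots,w_{j-3},a_i,b_{i'},u_l$, respectively. Let $p(t)$ be the determinant of the bordered matrix. It has degree at most $n^2$ in each $t_s$.

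This determinant is homogeneous of degree $j(r+1)\le jn^2$ in the tuple. If all $|t_s|\le\rho:=1/(jn^2)$, it follows that
$$|p(t)|\le(1+\rho)^{jn^2}V_{r+1}\le3\tau V_r.$$
Bernstein's inequality states that a univariate polynomial $q$ satisfies $|q'(0)|\le\rho^{-1}\deg(q)\max_{[-\rho,\rho]}|q|$. Applying it in each variable shows that the coefficient of $t_1\cdots t_j$ in $p$ has absolute value at most $3B\tau V_r=\sigma V_r/2$.

We now compute this coefficient by expanding the determinant around $t=0$. Each term is specified by a partition of $\{1,\dots,j\}$ into $s$ blocks, with the blocks assigned to entries in distinct rows and columns. There are at most $n^{4j}\le B$ such terms. Up to sign, a term is the complementary minor at $t=0$, of size $r+1-s$, times one factor for each block. The factor for a block $I$ is $T$ with $|I|$ arguments equal to $x$ and the others fixed in $\mathbb B$.

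Only the corner involves all $j$ perturbed vectors. So the only term with $s=1$ is $\pm V_rT[x]$. Dividing by $V_r$ and using (3), we obtain
$$\Big|T[x]-\sum_{\nu\le B}\lambda_\nu\prod_IT_{\nu,I}[x]\Big|\le\sigma/2,\qquad|\lambda_\nu|\le\tau^{-j}.$$
The numbers $\lambda_\nu$ and the forms $T_{\nu,I}$ do not depend on $x$. Each $T_{\nu,I}$ is $(k,\eta)$-thin, has norm at most 1 and has order less than $j$. In each product the orders sum to $j$.

*Step 4: Induction.* Apply the induction hypothesis to every $T_{\nu,I}$ with accuracy $\sigma'=\sigma\tau^j/(j2^{j+1}B)$. Each product changes by at most $j2^j\sigma'$, so the sum changes by at most $\sigma/2$. Since $1/\sigma'$ is polynomial in $k/\sigma$, multiplying out gives the claim for $C_j$ large. ∎

### 4.2 From One Boundary Point to the Whole Body

For a regular planar body $\mathcal Y$, define its *jet* by $\iota_j(\mathcal Y)=\partial_2^j\Phi_{\mathcal Y}(1,0)$ for $0\le j\le J$.

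**Lemma 2.**

**(i)** *The set of tuples $(R,\iota_0(\mathcal Y),\dots,\iota_J(\mathcal Y),a,b)$, where $R\ge2$ is real, $\mathcal Y\subset\mathbb R^2$ is $(D,R)$-regular and $(a,b)\in\mathcal Y$, is semialgebraic over $\mathbb Q$.*

**(ii)** *If the jets of two $(D,R)$-regular planar bodies differ by at most $R^{-C}$ in each coordinate, then their gauges differ by at most $1/R$ on the unit disc.*

The proof is in Appendix B.

**Proposition 2.** *If $\mathcal X$ is $(D,R)$-regular and $\epsilon$ is admissible, then $\operatorname{qc}_\epsilon(\mathcal X)\le(2+\kappa_{\epsilon^C}(\mathcal X))^C$.*

*Proof.* Put $\bar R=\epsilon^{-3}$, $\sigma=\epsilon^{C'}$ and $\eta=\epsilon^{C''}$. The constant $C'$ is chosen large enough for Step 3, and then $C''$ is chosen large enough for Steps 1 and 2. Let $k=2+\kappa_\eta(\mathcal X)\le d+2$ and $T_j=\nabla^j\Phi(e)$.

*Step 1: The Taylor coefficients are thin.* By (1) and Lemma 1, $\nabla^2\Phi(x)\succeq I/2$ whenever $|x-e|\le R^{-C}$. By homogeneity, $\operatorname{sr}_{2\eta}(\nabla^3\Phi(x))\le k$ at these points.

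Let $s=\eta^{1/(J+1)}$, let $3\le j\le J$, and let $w_i\in\mathbb B$. By Lemma 1, the form $T_j(w_1,\dots,w_{j-3},\cdot,\cdot,\cdot)$ is within $R^Cs$ of the finite difference
$$s^{3-j}\sum_{I\subset\{1,\dots,j-3\}}(-1)^{j-3-|I|}\,\nabla^3\Phi\Big(e+s\sum_{i\in I}w_i\Big).$$
Subadditivity of the slice rank shows that $T_j$ is $(2^Jk,\ R^C\eta^{1/(J+1)})$-thin.

*Step 2: A short summary of each point.* For $x\in\mathbb B$, write $a=e^\top x$, $z=x-ae$ and $b=|z|$. Set
$$F(x)=(a,\ b^2,\ T_0,\ T_1[z],\dots,T_J[z]).$$
Apply Proposition 1 to each $T_j/R^C$, and round all coefficients to multiples of $\epsilon^C$. This gives a map $\tilde F$ with $\|\tilde F-F\|_\infty\le\sigma$ on $\mathbb B$. Each coordinate of $\tilde F$ is a linear combination of at most $k^C$ products of at most $J$ quadratic polynomials. All coefficients involved are bounded by $\epsilon^{-C}$.

For a regular planar body $\mathcal Y$, set
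$$F_{\mathcal Y}(a,b)=(a,\ b^2,\ \iota_0(\mathcal Y),\ b\,\iota_1(\mathcal Y),\dots,b^J\iota_J(\mathcal Y)).$$
Write $z=bu$ with $u$ a unit vector orthogonal to $e$. The section $\mathcal Y_u=\{(a',b'):a'e+b'u\in\mathcal X\}$ is $(D,R)$-regular, and $F(x)=F_{\mathcal Y_u}(a,b)$.

Define $\tilde{\mathcal X}$ as the set of $x\in\mathbb B$ for which there exist a $(D,\bar R)$-regular planar body $\mathcal Y$ and a point $(a',b')\in\mathcal Y$ with
$$b'\ge1/\bar R,\qquad\|\tilde F(x)-F_{\mathcal Y}(a',b')\|_\infty\le\sigma.$$

*Step 3: The set $\tilde{\mathcal X}$ approximates $\mathcal X$.* Let $x\in\mathcal X$ and $\lambda=R/\bar R$. The point $(1-\lambda)x+\lambda u/R$ lies in $\mathcal X$ and is within $2\lambda\le\epsilon$ of $x$. Its coordinate along $u$ is at least $1/\bar R$. Hence it lies in $\tilde{\mathcal X}$, with witness $\mathcal Y_u$.

Conversely, let $x\in\tilde{\mathcal X}$, with witnesses $\mathcal Y$ and $(a',b')$. Then $\|F_{\mathcal Y_u}(a,b)-F_{\mathcal Y}(a',b')\|_\infty\le2\sigma$. The first two coordinates give
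$$|a-a'|\le2\sigma,\qquad|b-b'|\le2\sigma\bar R,\qquad b\ge1/(2\bar R).$$
The jets are bounded by $\bar R^C$ by Lemma 1. The remaining coordinates therefore give $|\iota_j(\mathcal Y_u)-\iota_j(\mathcal Y)|\le\bar R^C\sigma$, with $C$ independent of $C'$.

For $C'$ large, Lemma 2(ii) applies with parameter $\bar R$ and yields $\varphi(a'e+b'u)\le1+1/\bar R$. So the distance from $x$ to $\mathcal X$ is at most $1/\bar R+4\sigma\bar R\le\epsilon$.

*Step 4: Quadratic equations.* By Lemma 2(i) and the Tarski–Seidenberg theorem, there is a set $\Sigma$, semialgebraic over $\mathbb Q$ and depending only on $D$, such that
$$x\in\tilde{\mathcal X}\iff|x|\le1\ \text{ and }\ (\tilde F(x),\bar R,\sigma)\in\Sigma.$$
The set $\Sigma$ is the projection of the solution set of at most $C$ integer quadratic equations. To see this, replace each condition $p>0$ by $py^2=1$, intersections by sums of squares, and unions by products. Then introduce a variable and an equation for each multiplication.

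Evaluating $\tilde F$ takes at most $k^C$ further variables and quadratic equations. Three more equations fix $\bar R$ and $\sigma$ and impose $|x|\le1$. After clearing denominators, all coefficients are at most $\epsilon^{-C}$. Padding with trivial equations and unused variables gives an $\epsilon$-lift of size $k^C$. ∎

## 5 Large Cubic Rank Gives Hardness

We place a small ellipsoid where the first- and second-order terms of $h$ are constant on its relative boundary. The third-order term then decides the optimum. Large slice rank lets us prescribe that term.

### 5.1 Diagonalizing a Cubic

For a symmetric trilinear form $T$, let $T_i=T(e_i,\cdot,\cdot)$ be its slices in an orthonormal basis. Put $\Gamma(T)=\sum_iT_i^2$. By symmetry of $T$, we have $v^\top\Gamma(T)v=\|T(v,\cdot,\cdot)\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 3.** *For every $T$ and $\eta>0$ there is a matrix $g$ with $\|g\|\le1$ such that $T'=\eta^{-1}T(g\cdot,g\cdot,g\cdot)$ satisfies $\Gamma(T')\preceq I$ and $\operatorname{tr}\Gamma(T')\ge\operatorname{sr}_\eta(T)$.*

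*Proof.* Choose $g$ to maximize $\log|\det g|-\frac16\|T'\|_F^2$ subject to $\|g\|\le1$. A maximizer exists and is invertible. The objective is invariant under right multiplication by orthogonal matrices, so we may take $g$ symmetric positive definite.

For a unit vector $v$, the derivative of the objective along $g(I+svv^\top)$ at $s=0$ is $1-v^\top\Gamma(T')v$. Small negative $s$ is always feasible, so $\Gamma(T')\preceq I$. If $v$ is an eigenvector of $g$ with eigenvalue less than 1, both signs of $s$ are feasible, so $v^\top\Gamma(T')v=1$. Hence $\operatorname{tr}\Gamma(T')\ge\operatorname{codim}V$, where $V=\ker(g-I)$.

On $V$ we have $T=\eta T'$, and $\Gamma(T')\preceq I$ implies $\|T'\|\le1$. Thus $\operatorname{codim}V\ge\operatorname{sr}_\eta(T)$. ∎

**Lemma 4.** *Let $T$ be a symmetric trilinear form in dimension at most $d$, with $\operatorname{sr}_\eta(T)\ge128(2N+1)^4$. Then there is a subspace $U$ of dimension $O(N^2)$ with the following property. For any $N$ linear forms, some unit vector $u\in U$ is annihilated by all of them and satisfies $T[u]\ge\eta/d$.*

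*Proof.* Take $g$ and $T'$ from Lemma 3. Put $\Gamma=\Gamma(T')$, $S=\operatorname{tr}\Gamma$ and $n=2N+1$. Then $\operatorname{tr}\Gamma^2\le S$ and $S\ge128n^4$.

Draw independent standard Gaussian vectors $a_1,\dots,a_n,b_1,\dots,b_n$. Let $v_{ij}$ be the vector representing $T'(a_i,b_j,\cdot)$. For the matrix $A=T'(a_1,\cdot,\cdot)$, Wick's formula gives
$$\mathbb E\operatorname{tr}A^4=2\operatorname{tr}\Gamma^2+\sum_{i,j}\operatorname{tr}(T_i'T_j'T_i'T_j')\le3\operatorname{tr}\Gamma^2\le3S.$$
The entries of the Gram matrix $\mathsf G$ of the $v_{ij}$ are of three kinds:

- A diagonal entry has mean $S$ and variance $2\,\mathbb E\operatorname{tr}A^4+2\operatorname{tr}\Gamma^2\le8S$.
- An entry whose two vectors share exactly one Gaussian has second moment $\mathbb E\operatorname{tr}A^4\le3S$.
- Any other entry has second moment $\operatorname{tr}\Gamma^2\le S$.

So $\mathbb E\|\mathsf G-SI\|_F^2\le8n^4S$. By Markov's inequality, $\mathsf G\succeq(S/2)I$ with probability at least $3/4$. Also $\sum_i(|a_i|^2+|b_i|^2)\le4nd$ with probability at least $1/2$. Fix an outcome with both properties, and let $U$ be the span of all the vectors $ga_i$, $gb_j$ and $gv_{ij}$.

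Now take $N$ linear forms. Choose a unit $\alpha\in\mathbb R^n$ such that they annihilate $ga$, where $a=\sum\alpha_ia_i$. Next choose a unit $\beta\in\mathbb R^n$ such that they annihilate $gb$ and $gv$, where $b=\sum\beta_jb_j$ and $v=\sum\alpha_i\beta_jv_{ij}$. This imposes $2N<n$ linear conditions on $\beta$, so it is possible.

We have $|v|^2\ge S/2$, $|a||b|\le2nd$ and $T(ga,gb,gv)=\eta|v|^2$. The norm of $T$ on the span of $ga,gb,gv$ is therefore at least $\eta|v|/(2nd)\ge\eta/d$. Banach's theorem gives the required $u$ in this span. ∎

**Proposition 3.** *There is an absolute constant $C_0$ such that the following holds. Let $T$ be a symmetric trilinear form and $H$ a positive semidefinite bilinear form on a Euclidean space $E$ of dimension at most $d$. If $\operatorname{sr}_\eta(T)\ge C_0N^6$, then there are $\alpha_0\ge0$ and a linear map $L_0:\mathbb R^N\to E$ with*
$$T[L_0t]=\sum_it_i^3,\qquad H[L_0t]=\alpha_0|t|^2,\qquad\|L_0\|\le3\sqrt N\,(d/\eta)^{1/3}.$$

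*Proof.* *Step 1: Forward pass.* We choose subspaces $U_1,\dots,U_{3N}$ in order. To obtain $U_i$, apply Lemma 4 with parameter $3N$ inside the subspace of vectors $v$ satisfying
$$T(u,u',v)=0\quad\text{and}\quad H(u,v)=0\qquad\text{for all }u,u'\in U_1+\dots+U_{i-1}.$$
The earlier spaces have total dimension $O(N^3)$, so this subspace has codimension $O(N^6)$. The lemma therefore applies when $C_0$ is large.

*Step 2: Backward pass.* For $i=3N,\dots,1$, choose $u_i\in U_i$ annihilated by the forms $T(u_j,u_j,\cdot)$ for $j>i$. Rescale it so that $T[u_i]=1$. By Lemma 4, this can be done with $|u_i|^3\le d/\eta$.

Consider $T(u_i,u_j,u_l)$ with $i\le j\le l$. It vanishes by Step 1 if $j<l$, and by Step 2 if $i<j=l$. Also $H(u_i,u_j)=0$ for $i\ne j$. So both forms are diagonal on the $u_i$.

*Step 3: Equalizing $H$.* Reorder the $u_i$ so that $H[u_i]$ is nondecreasing, and put $\alpha_0=H[u_N]$. For $i\le N$, set
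$$u_i'=u_i+s_i(u_{N+2i-1}-u_{N+2i}).$$
By continuity, some $s_i\in[0,1]$ gives $H[u_i']=\alpha_0$. We still have $T[u_i']=1+s_i^3-s_i^3=1$, and both forms remain diagonal. Take $L_0t=\sum_{i\le N}t_iu_i'$. ∎

### 5.2 A Normal Form for the Support Function

**Lemma 5.** *Let $\mathcal X$ be $(D,R)$-regular, let $\eta$ be admissible, and suppose $\kappa_\eta(\mathcal X)>C_0N^6$. Put $K=\eta^{-C}$. Then there are $c\in\mathbb R^d$, a linear map $L:\mathbb R^N\to\mathbb R^d$, $\alpha\ge0$ and $\beta\ge1/K$, with $|c|,\|L\|,\alpha,\beta\le K$, such that*
$$\Big|h(c+Lt)-h(c)-\alpha|t|^2-\beta\sum_it_i^3\Big|\le K|t|^4\qquad\text{for }|t|\le1/K.\tag{4}$$

*Proof.* Let $x$ attain $\kappa_\eta(\mathcal X)$. Put $c=\nabla\Phi(x)$, $H=\nabla^2\Phi(x)$ and $T=\nabla^3\Phi(x)$. By conjugacy and Euler's identity, $h(c)=\varphi(x)\in[1,R]$. Conjugacy also gives
$$\tfrac12h(c+Hv)^2=\tfrac12h(c)^2+x^\top Hv+\sup_z\psi(z),$$
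where
$$\psi(z)=v^\top Hz-\Phi(x+z)+\Phi(x)+c^\top z.$$
For $|v|\le R^{-C}$, Taylor's formula and Lemma 1 give
$$\psi(v)=\tfrac12H[v]-\tfrac16T[v]+O(R^C|v|^4),\qquad|\nabla\psi(v)|\le R^C|v|^2.$$
Since $H\succeq I/2$, the function $\psi$ is $\frac14$-strongly concave on a ball of radius $\rho=R^{-C}$ around $v$. On that ball,
$$\psi(v+u)\le\psi(v)+|\nabla\psi(v)||u|-|u|^2/8.$$
After decreasing the bound on $|v|$, we may assume $|\nabla\psi(v)|\le\rho/8$. Then $\psi\le\psi(v)$ on the boundary of the ball, and by concavity also outside it. It follows that $0\le\sup\psi-\psi(v)\le2|\nabla\psi(v)|^2$. Hence
$$\tfrac12h(c+Hv)^2=\tfrac12h(c)^2+x^\top Hv+\tfrac12H[v]-\tfrac16T[v]+O(R^C|v|^4).$$

Apply Proposition 3 to $-T$ and $H$ on the hyperplane $(Hx)^\perp$, and put $L=HL_0$. Note that $N\le\kappa_\eta(\mathcal X)\le d$, so $\|L_0\|$ and $\alpha_0$ are at most $\eta^{-C}$. Substituting $v=L_0t$ and taking square roots gives (4), with $\alpha=\alpha_0/(2h(c))$ and $\beta=1/(6h(c))$. ∎

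### 5.3 Encoding a Graph in an Ellipsoid

**Proposition 4.** *Let $\mathcal X$ be $(D,R)$-regular, let $\eta$ be admissible, and let $m\ge2$ satisfy $\kappa_\eta(\mathcal X)>C_0(4m^2)^6$. Then:*

**(i)** *The conclusion of Theorem 1(b) holds for this $m$, with $\eta$ in place of $\epsilon$.*

**(ii)** *For $C$ large enough, every $\eta^C$-lift of $\mathcal X$ has size $\Omega(m/\log d)$.*

*Proof.* Apply Lemma 5 with $N=4m(m-1)\le d$.

*Step 1: An isometry for each graph.* Let $G$ be a graph on $m$ vertices with clique number $\omega$. We use variables $w=(s,z)$, with one $s_i$ for each vertex and one $z_{ij}$ for each pair $i<j$. To each pair, attach eight linear forms
$$\frac{\pm s_i\pm s_j\pm\sqrt{m-1}\,z_{ij}}{\sqrt{8(m-1)}}.$$
For a non-edge, use all eight sign patterns. For an edge, use twice each of the four patterns whose product is $+1$. These $N$ forms define a linear map $A_G$. Expanding squares and cubes gives
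$$|A_Gw|=|w|,\qquad P_G(w):=\sum_l(A_Gw)_l^3=\frac3{\sqrt2\,(m-1)}\sum_{ij\in G}s_is_jz_{ij}.$$

The Motzkin–Straus theorem [17] states that the maximum of $\sum_{ij\in G}y_iy_j$ over the probability simplex is $\frac12(1-1/\omega)$. As in [18], maximize $P_G$ first over the direction of $z$, then over the direction of $s$, and finally over $|s|^2$, whose optimal value is $2/3$. The maximum of $P_G$ on the unit ball is attained on the sphere and equals
$$\mu_\omega=\frac1{m-1}\sqrt{\frac{1-1/\omega}3}.$$
For $1\le\omega<m$ we have $\mu_{\omega+1}-\mu_\omega\ge1/(4m^3)$.

*Step 2: The ellipsoid.* Put
$$\delta=\frac1{40K^2m^3},\qquad\Delta=K\delta^4,\qquad v_\omega=h(c)+\alpha\delta^2+\beta\delta^3\mu_\omega.$$
Then $\Delta\ge\eta^C$, and consecutive values $v_\omega$ differ by at least $10\Delta$. Let $\theta(w)=c+\delta LA_Gw$. By (4), for $|w|\le1$,
$$\big|h(\theta(w))-h(c)-\alpha\delta^2|w|^2-\beta\delta^3P_G(w)\big|\le\Delta.\tag{5}$$
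Since $\alpha\ge0$, the flat ellipsoid $\Theta_G=\{\theta(w):|w|\le1\}$ satisfies $|\operatorname{val}(\Theta_G)-v_\omega|\le\Delta$.

*Step 3: Proof of (i).* The advice consists of $K$, together with $c$, $L$ and $v_1,\dots,v_m$ written to $C\log(1/\eta)$ bits. Given $G$, compute rational $\tilde c$ and $\tilde M$ with
$$|\tilde c-c|+\|\tilde M-\delta LA_G\|\le\Delta .$$
The ellipsoid with center $\tilde c$ and $W^{-1}=\tilde M\tilde M^\top+\Delta^2I$ is full-dimensional and within Hausdorff distance $2\Delta$ of $\Theta_G$. Since $h$ is 1-Lipschitz, its value is within $3\Delta$ of $v_\omega$.

Shrink this ellipsoid by the factor $3K$, so that it lies in $\mathbb B$. The index of any $\Delta/(3K)$-solution, multiplied by $3K$, is within $4\Delta$ of $v_\omega$. This identifies $\omega$.

*Step 4: Proof of (ii).* Let $G$ be the complete graph, and take a lift of size $k$ with accuracy at most $\Delta/(3K)$. The support function of $\tilde{\mathcal X}$ is then within $\Delta$ of $h$ on $\Theta_G$. Append to the lift the quadratic equations
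$$|w|^2+y'^2=1,\qquad x^\top\theta(w)-y''^2=v_m-5\Delta.$$
By (5), every maximizer $w$ of $P_G$ on the sphere extends to a solution of this system.

If $|w|\le1$ and some $s_i=0$, then $P_G(w)\le\mu_{m-1}$. In that case $x^\top\theta(w)\le v_{m-1}+2\Delta$ on $\tilde{\mathcal X}$, so $w$ does not extend to a solution. The signs of $s_1,\dots,s_m$ are therefore constant on each connected component of the solution set.

Changing the sign of $s_i$, together with all the $z$ variables involving $i$, preserves $P_G$. So all $2^m$ sign patterns occur, and there are at least $2^m$ components. The system has $k+2$ equations and at most $2d+k+2$ variables, so Theorem 3 gives $m=O(k\log(d+k))$. This proves the claim when $k\le d$. When $k>d$, it follows from $m\le d$. ∎

## 6 Proofs of the Main Results

*Proof of Theorem 2.* The first inequality is Proposition 2. For the second, let $m$ be the largest integer with $\kappa_\epsilon(\mathcal X)>C_0(4m^2)^6$. If there is no such $m\ge2$, then $\kappa_\epsilon(\mathcal X)=O(1)$ and we are done. Otherwise $\kappa_\epsilon(\mathcal X)=O(m^{12})$, and Proposition 4(ii) gives $m=O(\operatorname{qc}_{\epsilon^C}(\mathcal X)\log d)$. ∎

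*Proof of Theorem 1.* Let $C'$ be the constant of Proposition 2, and put $\eta=\epsilon^{C'}$. Then
$$k\le(2+\kappa_\eta(\mathcal X))^{C'}\le(d+2)^{C'}\le d^C.$$
Part (a) was proved in Section 3. If $2\le m\le k^{1/C}$, then $2+\kappa_\eta(\mathcal X)\ge m^{C/C'}$. For $C$ large, this implies the hypothesis of Proposition 4, whose part (i) gives (b). ∎

*Proof of Corollary 1.* Apply Theorem 1(a) with $\epsilon=d^{-a-a_0-2}$ and the lift hard-wired into the circuit. This gives statement 1 and the two "if" directions of statement 3.

Statement 2 follows from Theorem 1(b), with $d$ chosen polynomial in the number of vertices.

For the "only if" directions, fix $a$. Suppose circuits of size $s(d)$ solve the instances produced by Theorem 1(b) at $\epsilon=d^{-a}$, to the accuracy required there. Then circuits of size $s(d)+d^{O(1)}$ compute clique numbers on $\lfloor k_a(d)^{1/C}\rfloor$ vertices. Hypothesis (H) gives
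$$k_a(d)=O\big((\log s(d)+\log d)^{C/\gamma}\big),$$
and both claims follow. ∎

## 7 Future Work

Four questions remain open.

1. Our bounds match only up to a polynomial in the exponent. This locates the quasi-polynomial and subexponential thresholds, but not the exact boundary of polynomial time.
2. We prove that the lift and the advice exist. We do not give an efficient way to compute them from $f$.
3. The proof uses a smooth boundary of bounded degree and a non-centered ellipsoid. A classification covering non-smooth sets would also have to account for polytopes with few vertices.
4. The hardness concerns the optimistic step on arbitrary ellipsoids and is not a lower bound on regret. We do not know whether the ellipsoids that LinUCB generates along its own trajectory are equally hard.

## Appendix A: Proof of Lemma 1

For $1/2\le|x|\le2$, the continuous function $r(x)=1/\varphi(x)$ takes values in $[1/(2R),2]$ and solves $f(rx)=0$. At this root,
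$$\partial_rf(rx)=x^\top\nabla f(rx)\ge1/(2R).$$
The implicit function theorem and homogeneity show that $r$, and hence $\Phi=r^{-2}/2$, is analytic away from the origin.

The derivatives of $f$ on $\mathbb B$ are bounded in terms of $D$ alone. Indeed, $\nabla^jf(y)[v]$ depends only on the restriction of $f$ to a plane containing $0$, $y$ and $v$. This restriction is a bivariate polynomial of degree at most $D$, bounded by 1 on the unit disc.

Fix a unit vector $v$, and differentiate the identity $f\big(r(x+sv)(x+sv)\big)=0$ in $s$, $j$ times. This expresses $\nabla^jr(x)[v]$ as a polynomial in lower derivatives of $r$ and derivatives of $f$, divided by $x^\top\nabla f(rx)$. By induction it is bounded by $R^C$ for $j\le J+1$. The chain rule and Banach's theorem finish the proof. ∎

The condition that $f<0$ in the interior was not used in this argument.

## Appendix B: Proof of Lemma 2

*Step 1: Definability.* The polynomial $f$ determines its body $\mathcal Y$, since the boundary point on each ray from the origin is the first zero of $f$ on that ray. The statement that $f$ defines a $(D,R)$-regular planar body is therefore a first-order formula over $\mathbb Q$ in $R$ and the coefficients of $f$. Membership in $\mathcal Y$, the gauge and the jet are definable in the same way. The Tarski–Seidenberg theorem [11] gives (i).

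*Step 2: Equal jets imply equal bodies.* Suppose $\mathcal Y_1$ and $\mathcal Y_2$ have equal jets. Denote their polynomials by $f_1,f_2$ and their gauges by $\varphi_1,\varphi_2$. The curves
$$\gamma_i(s)=\frac{(1,s)}{\varphi_i(1,s)}$$
are regular local parametrizations of $\{f_i=0\}$, and $\gamma_1(s)-\gamma_2(s)=O(s^{J+1})$. Thus $f_2(\gamma_1(s))=O(s^{J+1})$. So the intersection multiplicity of $f_1$ and $f_2$ at $\gamma_1(0)$ exceeds $J=D^2$.

By Bézout's theorem, the two algebraic curves share a component through this point. The point is nonsingular on both, so they coincide near it. Hence $\varphi_1=\varphi_2$ near $(1,0)$, and by analyticity on all of $\mathbb R^2\setminus\{0\}$. This step does not use the sign of $f_i$ in the interior either.

*Step 3: A polynomial modulus.* For real $R\ge2$, consider the pairs of $(D,R)$-regular planar bodies whose gauges differ by more than $1/R$ somewhere on the unit disc. Let $\sigma(R)$ be the infimum of the sup-distance between their jets, truncated at 1. This function is nonincreasing, and it is semialgebraic by Step 1.

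We claim that $\sigma(R)>0$. Otherwise, take a sequence of such pairs whose jet distances tend to zero. By Blaschke's selection theorem and compactness of the coefficients, we may assume that the bodies and their polynomials converge. The limits satisfy Definition 1, except possibly for the strict sign of $f$ in the interior.

The gauges converge uniformly on the disc. The jets converge too, because implicit differentiation expresses them continuously in terms of $\varphi(1,0)$ and the coefficients of $f$. The two limit bodies then have equal jets, while their gauges differ by at least $1/R$ somewhere. This contradicts Step 2.

A semialgebraic function of one variable grows at most polynomially at infinity [11, Section 2.6]. Applying this to $1/\sigma$ and using monotonicity gives $\sigma(R)>R^{-C}$ for all $R\ge2$. This proves (ii). ∎
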